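\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{te}{Theorem}[section]
\newtheorem{ass}{A}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\mx}{\mathbf{x}}
\newcommand{\mq}{\mathbf{q}}
\newcommand{\mg}{\mathbf{g}}
\newcommand{\md}{\mathbf{d}}
\newcommand{\mr}{\mathbf{r}}
\newcommand{\me}{\mathbf{e}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\mv}{\mathbf{v}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\tq}{\tilde{\mathbf{q}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
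\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Sharp orders for the maximum-norm forcing term in inexact Newton consensus optimization of quadratic costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
INDO is a distributed proximal method of multipliers that accepts any approximate Newton direction whose relative residual is at most a forcing term $\eta$. Its convergence theory uses the Euclidean norm, and its authors suggest the block infinity norm as an alternative that the nodes can check by max-consensus. We show that under this test no choice of the penalty $\alpha>0$ and the proximal parameter $\eps>0$ admits a positive forcing term that is safe on all networks. We also find the order of the largest safe forcing term on $N$ nodes, in the worst case over networks, admissible residuals and quadratic costs of fixed dimension $n\ge2$ with curvature bounds $m<M$. If $2\alpha\eps>m(m+\alpha)$, it is $N^{-\theta+o(1)}$ with an explicitly characterized $\theta>0$. For the recommended tuning $\theta=1/2-\sqrt{m/M}+O((m/M)^{3/2})$, so almost the whole factor $\sqrt N$ from norm equivalence is necessary for ill-conditioned costs. If $2\alpha\eps<m(m+\alpha)$, the order is exactly $(\log N)^{-1/4}$, and it is exactly $1/\log\log N$ for diagonal Hessians. The divergent examples can be taken on networks whose spectral gap does not decay with $N$.
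\end{abstract}

\begin{IEEEkeywords}
Inexact Newton, forcing term, maximum norm, distributed optimization, lower bounds.
\end{IEEEkeywords}

\section{Introduction}

Let the $N$ nodes of a connected undirected network cooperate to solve
\begin{equation}\label{prob}
\min_{y\in\RR^n}\ \sum_{i=1}^N f_i(y).
\end{equation}
The cost $f_i$ is known only to node $i$, and its Hessian has eigenvalues in $[m,M]$, $m>0$. Estimation in sensor networks and learning from partitioned data are typical sources of \eqref{prob}. The exact solution can be reached at a linear rate by first order methods, e.g., \cite{extra}, and by second order primal-dual methods, e.g., \cite{ESOM,DQM,Zhang}.

Our subject is the INDO method of Jakoveti\'c, Kreji\'c and Krklec Jerinki\'c \cite{INDO}. Like ESOM \cite{ESOM}, it takes one Newton-type step on a proximal augmented Lagrangian, with penalty $\alpha$ and proximal parameter $\eps$, and then updates the multipliers. The Newton system may be solved in any way, as long as the residual $\mr^k$ and the gradient $\mg^k$ satisfy $\|\mr^k\|_2\le\eta\|\mg^k\|_2$. The main theorem of \cite{INDO} gives linear convergence for $\eps>4M(m+M)/m$ and $\eta\le\bar\eta$, where $\bar\eta$ depends on the network only through its spectral gap. Euclidean norms require network-wide sums, as does the recent relative error rule of \cite{Zhu}. Section IV of \cite{INDO} suggests, without a convergence statement, the alternative test
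\begin{equation}\label{test}
\|\mr^k\|_\infty\le\eta\|\mg^k\|_\infty ,
\end{equation}
which needs only a distributed computation of maxima.

By norm equivalence, the theorem of \cite{INDO} covers \eqref{test} when $\eta\le\bar\eta/\sqrt N$. There are good reasons to expect the factor $\sqrt N$ to be an artifact. The classical inexact Newton method converges locally for every $\eta<1$ in every norm \cite{DES}. The later distributed method DINAS \cite{DINAS}, which applies Newton steps to a penalty reformulation of \eqref{prob}, also uses an infinity norm test with any $\eta<1$. We are not aware of any earlier result showing that the forcing term of INDO must decrease with $N$.

We show that it must, and we find how fast. Fix $n\ge2$, $0<m<M$ and $\alpha,\eps>0$. Let $\eta^*(N)$ be the supremum of the forcing terms for which \eqref{test} guarantees convergence for all quadratic costs on all networks with at most $N$ nodes. Theorem \ref{main} gives the following orders of $\eta^*(N)$.
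\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cc}
 & arbitrary Hessians & diagonal Hessians\\ \hline
$2\alpha\eps>m(m+\alpha)$ & $N^{-\theta+o(1)}$ & $N^{-\theta+o(1)}$\\
$2\alpha\eps<m(m+\alpha)$ & $\Theta\big((\log N)^{-1/4}\big)$ & $\Theta\big(1/\log\log N\big)$
\end{tabular}
\end{center}
The exponent $\theta\in(0,1/2)$ is defined in \eqref{theta} through two explicit planar sets. The threshold also tends to zero on the boundary between the two rows. For the tuning $\alpha=\eps=M$ recommended in \cite{INDO}, we have $\theta=1/2-\kappa^{-1/2}+O(\kappa^{-3/2})$, where $\kappa=M/m$. In the parameter range of the theorem of \cite{INDO}, with $\alpha\ge m$, we have $\theta\ge1/2-1/\kappa$.

The divergence results apply to every class of costs that contains the quadratics. The matching convergence results are proved for quadratics only. As in the theorem of \cite{INDO}, the guarantee in question covers all directions that pass the test. We do not claim that a particular inner solver, such as Jacobi overrelaxation, produces the bad residuals.

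The power law arises because an oscillation injected at the leaves of a tree can decay in Euclidean norm while its amplitude grows on the way to the root. The large gradient at the root then lets the leaves pass \eqref{test} with large residuals. This is akin to string instability \cite{SH} and to the fragility of second order consensus on directed graphs \cite{TBS}, although our matrices are symmetric. Size-independent worst-node bounds are studied in \cite{BK}.

Several of our tools are borrowed. The $\ell^p$ spectra of regular trees are known to be ellipses \cite{FP}. The sector in Lemma \ref{Lomega}(ii) is due to Liskevich and Perelmuter \cite{LP}, and Lemma \ref{Lrange} follows the reduction to two points in \cite{Haase,HKV}. The Fourier estimates come from the maximum-norm theory of difference schemes \cite{BTW}. Our use of noncommuting Hessians is modelled on the failure of $L^p$ bounds for symmetric hyperbolic systems \cite{Brenner}. Finally, the $\ell^1$ small gain condition is known to be necessary against perturbations with memory \cite{DO}. Test \eqref{test} has no memory, so we need a separate construction to sustain the divergence.

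Section II sets up the problem. Section III constructs the divergent runs. Section IV proves the matching convergence bounds and the main theorem. Section V gives an explicit example and discusses the choice of parameters, and Section VI concludes. Three supporting arguments are in the Appendix.

\section{Preliminaries}

Vectors in $\RR^{nN}$ or $\CC^{nN}$ are bold, with blocks $x_i$, and matrices acting on them are in blackboard bold. We write $|x_i|$ for the Euclidean norm of a block, $\|\mx\|_p=(\sum_i|x_i|^p)^{1/p}$ and $\|\mx\|_\infty=\max_i|x_i|$. The numbers $n\ge2$, $0<m<M$ and $\alpha,\eps>0$ are fixed throughout. Positive constants $c,C$, and those hidden in $O(\cdot)$, depend only on these numbers. A subscript $p$ allows dependence on $p$ as well. Taking the entrywise maximum in \eqref{test} would change the thresholds by a factor of at most $\sqrt n$, and so would not change their orders.

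\begin{ass}\label{A1}
The graph is connected. The matrix $W$ is symmetric and doubly stochastic, and $w_{ij}>0$ exactly when $i=j$ or $i$ and $j$ are neighbors.
\end{ass}

\begin{ass}\label{A2}
The costs are $f_i(y)=\frac12y^TA_iy+\ell_i^Ty$ with symmetric $A_i$, $mI\preceq A_i\preceq MI$.
\end{ass}

Such instances satisfy all assumptions of \cite{INDO}. Put $\bA=\mathrm{diag}(A_1,\dots,A_N)$, $\WW=W\otimes I$, $\LL=\II-\WW$ and $f(\mx)=\sum_if_i(x_i)$. The spectral gap $\lambda_2$ is the smallest positive eigenvalue of $\LL$. The Newton matrix and the gradient are
$$\HH=\bA+\alpha\LL+\eps\II,\qquad \mg^k=\nabla f(\mx^k)+\mq^k+\alpha\LL\mx^k .$$

\noindent{\bf INDO with the maximum-norm test}
\begin{itemize}
\item[] Input: $\mx^0\in\RR^{nN}$, $\mq^0=0$, $\eta\ge0$. For $k=0,1,\dots$:
\item[S1] Choose any $\md^k$ such that $\mr^k=\HH\md^k+\mg^k$ satisfies \eqref{test}.
\item[S2] Set $\mx^{k+1}=\mx^k+\md^k$.
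\item[S3] Set $\mq^{k+1}=\mq^k+\alpha\LL\mx^{k+1}$.
\end{itemize}

We call such a sequence an \emph{$\eta$-run}. Let $\mx^*$ consist of $N$ copies of the solution of \eqref{prob}. The threshold $\eta^*(N)$ is the supremum of all $\eta$ such that $\mx^k\to\mx^*$ for every $\eta$-run on every instance that satisfies A\ref{A1}--A\ref{A2} and has at most $N$ nodes. The threshold $\eta^*_{\rm d}(N)$ is defined likewise with diagonal $A_i$, so $\eta^*(N)\le\eta^*_{\rm d}(N)$.

The errors $\tx^k=\mx^k-\mx^*$ and $\tq^k=\mq^k+\nabla f(\mx^*)$ obey
\begin{equation}\label{rec}
\bA\tx^{k+1}+\tq^{k+1}+\eps\md^k=\mr^k,\qquad
\tq^{k+1}=\tq^k+\alpha\LL\tx^{k+1},\qquad \md^k=\tx^{k+1}-\tx^k .
\end{equation}
The blocks of $\tq^0$ sum to zero, so $\tq^0$ lies in the range of $\LL$. For $z\in\CC$ we always write $s=1-z$, and we define
$$\PP=\eps s^2\II+s\bA+\alpha\LL,\qquad \KK(z)=s^2\PP^{-1}=\sum_{t\ge0}\KK_tz^t .$$
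If $|z|\le1$ and $z\ne1$, then $\re s>0$, and the Hermitian part of $\PP/s$ is at least $m\II$. Hence
\begin{equation}\label{l2}
\|s\PP^{-1}\|_2\le\frac1m,\qquad \|\KK'(z)\|_2\le\frac2m+\frac{4\eps+M}{m^2}.
\end{equation}
The only property of $\LL$ used here is that it is symmetric positive semidefinite. By \eqref{l2}, the rational function $s\PP^{-1}$ has no pole in the closed unit disc. The real symmetric matrices $\KK_t$ therefore decay geometrically. Define the gain
$$\Gamma=\max_{\me}\ \sum_{t\ge0}\|\KK_t\me\|_1,$$
where $\me$ ranges over real unit vectors with a single nonzero block. Put $\bar m=m+\eps$ and $\bar M=M+2\alpha+\eps$.

\begin{lemma}\label{Lgain}
Let A\ref{A1}--A\ref{A2} hold.
\begin{itemize}
\item[(i)] If $\eta(1+\bar M\Gamma)<1$, then every $\eta$-run converges to $\mx^*$ R-linearly.
\item[(ii)] Let a real solution of \eqref{rec} have $\tq^0$ in the range of $\LL$ and $\|\md^k\|_\infty\ge G\|\mr^k\|_\infty$ for all $k\ge0$, where $G\ge2/\bar m$. Then, for suitable linear terms $\ell_i$, the sequence $\mx^k=\tx^k$ is an $\eta$-run with $\eta=2/(\bar mG)$.
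\end{itemize}
\end{lemma}

{\em Proof.} We have $\bar m\|\md\|_\infty\le\|\HH\md\|_\infty\le\bar M\|\md\|_\infty$. The first inequality holds because $d_i^T(\HH\md)_i\ge\bar m|d_i|^2$ at a node where $|d_i|$ is largest.

(i) Write $\tq^0=\alpha\LL\uu$. As formal power series, \eqref{rec} gives
\begin{equation}\label{gen}
\sum_{k\ge0}\tx^{k+1}z^k=s\PP^{-1}\Big(\sum_{k\ge0}\mr^kz^k+\eps\tx^0+(\eps s\II+\bA)\uu\Big)-\uu .
\end{equation}
Thus $\md^k=\mathbf h^k+\sum_{t=0}^k\KK_t\mr^{k-t}$, where $\mathbf h^k$ decays geometrically and vanishes if the initial errors do. Let $\Gamma_\gamma$ be the gain with $\gamma^t\KK_t$ in place of $\KK_t$. Choose $\gamma>1$ such that $\eta(1+\bar M\Gamma_\gamma)<1$ and $h=\sup_k\gamma^k\|\mathbf h^k\|_\infty<\infty$. Put $a_k=\max_{l\le k}\gamma^l\|\mr^l\|_\infty$. Symmetry of $\KK_t$ gives $\gamma^k\|\md^k\|_\infty\le h+\Gamma_\gamma a_k$. Since $\mg^k=\mr^k-\HH\md^k$, test \eqref{test} yields
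$$a_k\le\eta(1+\bar M\Gamma_\gamma)a_k+\eta\bar Mh .$$
So $a_k$ is bounded and $\mr^k$ decays geometrically. By \eqref{gen}, so does $\tx^k$.

(ii) Take $\ell_i=\tilde q_i^0$. Then $\mx^*=0$ and $\mq^0=0$. Moreover,
$$\|\mg^k\|_\infty\ge\bar m\|\md^k\|_\infty-\|\mr^k\|_\infty\ge\tfrac12\bar mG\|\mr^k\|_\infty.\qquad\Box$$

For $z=e^{\ii\phi}$ put $\sigma=|s|^2$. Then $\re s=\sigma/2$, $s^2=\sigma(s-1)$ and $\sin^2\phi=\sigma(1-\sigma/4)$. Define
$$\mu(a,\phi)=1+\frac{as+\eps s^2}{\alpha}.$$
For real $a$ and $\nu$, direct expansion gives
\begin{gather}
\alpha(1-\re\mu)=\eps\sigma-\tfrac12(a+\eps\sigma)\sigma,\qquad \alpha\im\mu=-(a+\eps\sigma)\sin\phi,\label{reim}\\
|\nu+as+\eps s^2|^2=\nu^2+\big(a(a+\nu)-2\nu\eps\big)\sigma+\eps(\nu+a+\eps)\sigma^2.\label{mod}
\end{gather}

For a $2\pi$-periodic function $F(\phi)=\sum_t\hat F_te^{\ii t\phi}$ with values in $\CC^n$, let $\|F\|_\cA=\sum_t|\hat F_t|$. We use two classical estimates. The first is a form of the Carlson--Beurling inequality. It follows from Parseval's identity and the Cauchy--Schwarz inequality on $|t|\le T$ and on $|t|>T$. The second is van der Corput's lemma \cite[Ch.~VIII, \S1.2]{Stein}.

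\begin{lemma}\label{Lfourier}
(i) If $F$ is smooth and $2\pi$-periodic and $T\ge1$, then $\|F\|_\cA\le C(T^{1/2}\|F\|_{L^2}+T^{-1/2}\|F'\|_{L^2})$.

(ii) If $\Phi$ and $\psi$ are smooth on $[1,2]$, $\Phi$ is real and $|\Phi''|\ge\Lambda>0$, then $|\int_1^2e^{\ii\Phi}\psi|\le C\Lambda^{-1/2}(\sup|\psi|+\int_1^2|\psi'|)$.
\end{lemma}

\section{Divergent runs of the inexact Newton algorithm}

\subsection{The critical exponent}

Consider a tree with branching number $b$. Averaging over neighbors multiplies the profile $\rho^{\rm depth}$ by $(b\rho+\rho^{-1})/(b+1)$. If $|\rho|\le b^{-1/p}$, this profile is larger at the root than at the leaves by a factor of order at least $N^{1/p}$. For $p>2$ we therefore define
$$\Omega_p=\Big\{\frac{b\rho+\rho^{-1}}{b+1}:\ b\ge1,\ \rho\in\CC,\ b^{-1/2}\le|\rho|\le b^{-1/p}\Big\}.$$
The method and the costs enter through the set $\mathcal C=\{\mu(a,\phi):m\le a\le M,\ 0<|\phi|\le\pi\}$. The critical exponent is
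\begin{equation}\label{theta}
\theta=\sup\{1/p:\ p>2,\ \mathcal C\cap\Omega_p\ne\emptyset\},\qquad\sup\emptyset=0.
\end{equation}
The next lemma is proved in the Appendix.

\begin{lemma}\label{Lomega}
Let $p>2$, $\beta=1-2/p$ and $\tau_p=\beta/\sqrt{1-\beta^2}$, so that $\tau_p\le\sqrt p$.
\begin{itemize}
\item[(i)] $\Omega_p$ is a compact convex subset of the closed unit disc and contains $0$. Every point of the open unit disc lies in some $\Omega_p$.
\item[(ii)] If $\mu\in\Omega_p$, then $|\im\mu|\le\tau_p(1-\re\mu)$.
\item[(iii)] If $2|\im\mu|\le\beta(1-(\re\mu)^2)$, then $\mu\in\Omega_p$.
\end{itemize}
\end{lemma}

\begin{prop}\label{Ptheta}
We have $\theta>0$ if and only if $2\alpha\eps>m(m+\alpha)$. With $\zeta=m/\eps$,
$$\theta\le\frac12-\sqrt{\frac{\zeta}{1+4\zeta}}.$$
If $\alpha\ge m$ and $\eps>m$, then also
$$\theta\ge\frac12-\frac{2\sqrt\zeta}{(1-\zeta)\big(2-(1-\zeta)m/\alpha\big)}.$$
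\end{prop}

{\em Proof.} Use \eqref{mod} with $\nu=\alpha$. If $2\alpha\eps\le m(m+\alpha)$, then $|\mu|>1$ on $\mathcal C$. Otherwise $|\mu(m,\phi)|<1$ for small $\phi\neq0$. The first claim now follows from Lemma \ref{Lomega}(i).

Let $\mu\in\mathcal C\cap\Omega_p$. By \eqref{reim},
$$0\le\alpha(1-\re\mu)<\eps\sigma(1-\sigma/2),\qquad \alpha|\im\mu|\ge2\sqrt{m\eps}\,\sigma\sqrt{1-\sigma/4}.$$
Lemma \ref{Lomega}(ii) gives $\tau_p\ge2\sqrt\zeta$, that is, $\beta^2\ge4\zeta/(1+4\zeta)$. Since $1/p=(1-\beta)/2$, the upper bound follows.

For the lower bound take $a=m$ and $\sigma=\zeta$. Then $1-\re\mu=(1-\zeta)m/\alpha$ and $|\im\mu|\le2\sqrt\zeta\,m/\alpha$. The condition of Lemma \ref{Lomega}(iii) holds with $\beta=4\sqrt\zeta/[(1-\zeta)(2-(1-\zeta)m/\alpha)]$. If $\beta<1$ this gives $\theta\ge(1-\beta)/2$, and otherwise that bound is trivial. $\Box$

\subsection{Divergence with a polynomially small forcing term}

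\begin{prop}\label{Ppower}
Let $0<1/p<\theta$. For all large $N$ there is an instance satisfying A\ref{A1}--A\ref{A2}, with at most $N$ nodes, $\lambda_2\ge c_p$ and $A_i=aI$ for all $i$, that has an unbounded $\eta$-run with $\eta\le C_pN^{-1/p}$.
\end{prop}

{\em Proof.} By \eqref{theta} there are $a,\phi,b,\rho$ with
$$\mu(a,\phi)=\frac{b\rho+\rho^{-1}}{b+1},\qquad b^{-1/2}\le|\rho|\le b^{-1/p_1},\qquad 2<p_1<p.$$
By \eqref{reim}, the only real points of $\mathcal C$ exceed $1$. Hence $b>1$. For $\omega\in[0,1)$ put
$$z=(1-\omega)e^{\ii\phi},\qquad w=\frac{1-\omega}{b+1},\qquad\lambda=-\frac{as+\eps s^2}{\alpha},$$
and consider the equation
\begin{equation}\label{char}
w(b+1-bX-X^{-1})=\lambda .
\end{equation}
At $\omega=0$ its roots are $\rho$ and $1/(b\rho)$, and both have modulus less than $b^{-1/p}$. Fix $\omega>0$ so small that this remains true.

Take layers $V_0,\dots,V_D$ with $n_j=\lceil b^j\rceil$ nodes in $V_j$. Join every node of $V_j$ to every node of $V_{j+1}$ with weight $wb^{j+1}/(n_jn_{j+1})$. The weights at any node sum to at most $1-\omega$. Putting the remainder on the diagonal gives A\ref{A1}. The bound $\lambda_2\ge c_p$ is checked in the Appendix. If $\uu$ equals $u_j$ on $V_j$, then on $V_j$
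$$\LL\uu=w\frac{b^j}{n_j}\big[b(u_j-u_{j+1})+(u_j-u_{j-1})\big],$$
where the first term is absent for $j=D$ and the second for $j=0$.

Set $u_0=1$ and determine $u_1,u_2,\dots\in\CC$ successively from $\LL\uu=\lambda\uu$ on $V_0,\dots,V_{D-1}$. These numbers do not depend on $D$. Since $b^j/n_j\to1$, the transfer matrices of this recurrence converge to a matrix whose eigenvalues are the roots of \eqref{char}. In a suitable operator norm, all but finitely many of them are smaller than $b^{-1/p}$. Hence $|u_j|\le C_pb^{-j/p}$. With $A_i=aI$, the vector $\PP\uu=\alpha(\LL-\lambda\II)\uu$ vanishes outside $V_D$, and $\|\PP\uu\|_\infty\le C_pb^{-D/p}$.

Identify $\CC$ with the first two coordinates of $\RR^n$. The real sequences
$$\tx^k=z^{-k}\uu,\quad\tq^k=z^{-k}s^{-1}\alpha\LL\uu,\quad\md^k=z^{-k-1}s\uu,\quad\mr^k=z^{-k-1}s^{-1}\PP\uu$$
solve \eqref{rec}, and $\tx^k$ is unbounded because $|z|<1$. Since $u_0=1$, we have $\|\md^k\|_\infty\ge c_pb^{D/p}\|\mr^k\|_\infty$. Choose the largest $D$ for which the network has at most $N$ nodes. Then $b^D\ge c_pN$, and Lemma \ref{Lgain}(ii) applies. $\Box$

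\subsection{Divergence for all parameters}

When $\theta=0$ we accumulate the effects of many frequencies instead of amplifying one. The construction below works for all $\alpha,\eps>0$. Put
$$w=\min\Big\{\frac14,\frac{m^2}{6\alpha\eps}\Big\},\qquad\nu=\alpha w,\qquad T=2^D.$$
Take $T$ pairs of complete binary trees of depth $D$, with weight $w$ on each edge. Let $n_{\rm f}$ be the total number of leaves. Join every two distinct leaves with weight $2w/n_{\rm f}$, and complete the diagonal of $W$. This network satisfies A\ref{A1} and has fewer than $4^{D+1}$ nodes. The Appendix shows that $\lambda_2\ge(3-2\sqrt2)w$. All nodes at depth $j$ receive the same Hessian $A^{(j)}$, to be chosen later.

For $0\le l<T$, let $\mathcal S_l$ be the space of vectors that vanish outside the $l$-th pair and take opposite values on its two trees. Such vectors sum to zero over the leaves, so $\mathcal S_l$ is invariant under $\bA$ and $\LL$. Identify $\mathcal S_l$ with the vectors on its first tree. Then $\LL$ acts as a matrix $\LL^0$, which is the weighted Laplacian of one tree plus $2w$ on the diagonal at the leaves. Let $\PP^0$ and $\KK^0_t$ be the corresponding restrictions of $\PP$ and $\KK_t$. Let $\me$ equal the first coordinate vector $e$ at the root and vanish elsewhere, and put
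$$G_D=\sum_{t\ge0}\|\KK^0_t\me\|_1 .$$

\begin{lemma}\label{Lrelay}
If $G_D$ exceeds a suitable constant, then for suitable linear terms this network has an unbounded $\eta$-run with $\eta\le C/G_D$.
\end{lemma}

{\em Proof.} A tree has fewer than $2T$ nodes. By Parseval's identity and \eqref{l2},
$$\sum_{t\ge T}\|\KK_t^0\me\|_1\le\sqrt{2T}\Big(\sum_{t\ge T}t^{-2}\Big)^{1/2}\Big(\sum_tt^2\|\KK^0_t\me\|_2^2\Big)^{1/2}\le C.$$
So $G:=\sum_{t<T}\|\KK_t^0\me\|_1\ge G_D/2$ when $G_D$ is large. By symmetry of $\KK^0_t$, there are vectors $\mv^0,\dots,\mv^{T-1}$ with $\|\mv^t\|_\infty\le1$ and $\sum_{t<T}\me^T\KK_t^0\mv^t=G$.

Start \eqref{rec} with zero errors at time $-T$, so that $\md^k=\sum_{t=0}^{k+T}\KK_t\mr^{k-t}$ and $\tq^0$ is in the range of $\LL$. The residuals are a sum of pulses, one for each $k\ge0$. Pulse $k$ has a sign $\varsigma_k$. For $0\le t<T$ it adds $\varsigma_k2^{k/T}\mv^t$, regarded as an element of $\mathcal S_{k\bmod T}$, to $\mr^{k-t}$.

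The pulses active at time $k\ge0$ are $k,\dots,k+T-1$. They occupy different pairs, so $\|\mr^k\|_\infty\le2\cdot2^{k/T}$. Now consider the first coordinate of $\md^k$ at the first root of pair $k\bmod T$. It equals $\varsigma_k2^{k/T}G$ plus a number determined by the pulses $k-T,k-2T,\dots$. Choose the signs inductively so that these two terms never have opposite signs. Then
$$\|\md^k\|_\infty\ge2^{k/T}G\ge\tfrac12G\|\mr^k\|_\infty\qquad(k\ge0).$$
The steps are unbounded, and Lemma \ref{Lgain}(ii) completes the proof. $\Box$

It remains to make $G_D$ large. For $z=e^{\ii\phi}\ne1$, the vector $(\PP^0)^{-1}\me$ takes the same value $y_j$ at all nodes of depth $j$, by symmetry. With $Y_j(\phi)=\nu2^jy_j$ we have
\begin{equation}\label{GD}
G_D=\nu^{-1}\sum_{j=0}^D\|s^2Y_j\|_\cA .
\end{equation}
At low frequencies, each level acts on $Y_j$ approximately as a unitary matrix. The precise statement is proved in the Appendix.

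\begin{lemma}\label{Ltree}
Let $U_j(\phi)=e^{\ii\phi A^{(j-1)}/\nu}\cdots e^{\ii\phi A^{(0)}/\nu}$. For $1\le j\le D/2$ and $2^{-D/2}\le\phi\le1$,
$$|Y_j(\phi)-U_j(\phi)e|\le C(\phi+j\phi^2).$$
\end{lemma}

\begin{prop}\label{Plog}
For all $\alpha,\eps>0$ and all large $N$ there are instances satisfying A\ref{A1}--A\ref{A2}, with at most $N$ nodes and $\lambda_2\ge c$, that have unbounded $\eta$-runs with
\begin{itemize}
\item[(i)] $\eta\le C/\log\log N$ and $A_i=mI$ for all $i$;
\item[(ii)] $\eta\le C(\log N)^{-1/4}$.
\end{itemize}
\end{prop}

{\em Proof.} Take $D=\lfloor\log_4N\rfloor-1$. By Lemma \ref{Lrelay}, it suffices to obtain $G_D\ge c\log D$ in (i) and $G_D\ge cD^{1/4}$ in (ii).

(i) For $1\le j\le D/2$ take $\phi=c_1j^{-1/2}$ with a small constant $c_1$. For large $D$, Lemma \ref{Ltree} gives $|Y_j(\phi)|\ge1/2$. The $\cA$-norm dominates the supremum norm, so $\|s^2Y_j\|_\cA\ge c/j$. Now sum in \eqref{GD}.

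(ii) We work in the first two coordinates and give all other coordinates curvature $m$. Let $\delta=c_2D^{-1/2}$ with a small constant $c_2$, and let the Hessians rotate slowly with the depth:
$$Z=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad Q=e^{\delta Z},\qquad A^{(j)}=Q^j\begin{bmatrix}m&0\\0&M\end{bmatrix}Q^{-j}.$$
Then $U_j=Q^j(Q^{-1}e^{\ii\phi A^{(0)}/\nu})^j$. For $\phi=\delta\xi$ with $1\le\xi\le2$,
$$Q^{-1}e^{\ii\phi A^{(0)}/\nu}=e^{\ii\delta S(\xi)}+O(\delta^2),\qquad S(\xi)=\xi A^{(0)}/\nu+\ii Z .$$
The matrix $S(\xi)$ is Hermitian. The two matrices being compared are thus unitary, and their $j$-th powers differ by $O(j\delta^2)$. Define the unit vector $v_j(\xi)=Q^je^{\ii j\delta S(\xi)}e$. Since $s^2=-\phi^2(1+O(\phi))$, Lemma \ref{Ltree} gives, for $1\le j\le D/2$ and large $D$,
$$s^2Y_j=-\delta^2\xi^2\big(v_j+O(\delta+j\delta^2)\big).$$
Choose $c_2$ so that the error term has norm at most $1/2$. Then
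\begin{equation}\label{corr}
\Big|\int_1^2\langle s^2Y_j,v_j\rangle\,d\xi\Big|\ge\frac{\delta^2}2 .
\end{equation}

The eigenvalues of $S(\xi)$ are
$$\frac{M+m}{2\nu}\,\xi\pm\sqrt{1+h^2\xi^2},\qquad h=\frac{M-m}{2\nu}>0 .$$
They are distinct, so the spectral projections are smooth in $\xi$. Their second derivatives $\pm h^2(1+h^2\xi^2)^{-3/2}$ are bounded away from zero on $[1,2]$. Adding a linear function to a phase does not change its second derivative. Lemma \ref{Lfourier}(ii) therefore gives
$$\Big|\int_1^2v_j(\xi)e^{-\ii t\delta\xi}d\xi\Big|\le C(j\delta)^{-1/2}\qquad\text{for every }t.$$
Expanding $s^2Y_j$ in \eqref{corr} into its absolutely convergent Fourier series, we get $\|s^2Y_j\|_\cA\ge c\,\delta^{5/2}j^{1/2}$. By \eqref{GD}, $G_D\ge c\,\delta^{5/2}D^{3/2}\ge cD^{1/4}$. $\Box$

\section{Convergence analysis and the sharp threshold}

We now bound $\Gamma$ on an arbitrary instance satisfying A\ref{A1}--A\ref{A2}. The Hessians may differ between nodes and need not commute. The first lemma explains why the set $\Omega_p$, which was derived from trees, controls every network. In it the blocks $x_i$ belong to a complex Hilbert space $\mathcal H$, and $(\WW\mx)_i=\sum_jw_{ij}x_j$.

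\begin{lemma}\label{Lrange}
Let A\ref{A1} hold and $p>2$. Let $\BB=\mathrm{diag}(B_i)$, where the $B_i$ are bounded operators on $\mathcal H$ whose numerical ranges lie in one convex set $\mathcal K$. Then
$$\|(\BB-\WW)\mx\|_p\ge\mathrm{dist}(\mathcal K,\Omega_p)\,\|\mx\|_p .$$
\end{lemma}

{\em Proof.} Let $\|\mx\|_p=1$. By convexity, $\sum_i|x_i|^{p-2}\langle B_ix_i,x_i\rangle\in\mathcal K$. By symmetry of $W$,
\begin{equation}\label{pairs}
\sum_{i,j}w_{ij}|x_i|^{p-2}\langle x_j,x_i\rangle=\sum_{i,j}w_{ij}\frac{|x_i|^p+|x_j|^p}{2}\,\mu_{ij},\qquad
\mu_{ij}=\frac{|x_i|^{p-2}\langle x_j,x_i\rangle+|x_j|^{p-2}\langle x_i,x_j\rangle}{|x_i|^p+|x_j|^p},
\end{equation}
with $\mu_{ij}=0$ if $x_i$ or $x_j$ vanishes. As $\mu_{ij}=\mu_{ji}$, consider $0<|x_j|\le|x_i|$. Write $\langle x_j,x_i\rangle=\gamma\rho|x_i|^2$ with $\gamma\in[0,1]$ and $|\rho|=|x_j|/|x_i|$. With $b=|\rho|^{-p}$ we get $\mu_{ij}=\gamma(b\rho+\rho^{-1})/(b+1)\in\Omega_p$. The coefficients of the $\mu_{ij}$ in \eqref{pairs} sum to one, so the sum lies in $\Omega_p$ by Lemma \ref{Lomega}(i). H\"older's inequality now gives
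$$\mathrm{dist}(\mathcal K,\Omega_p)\le\Big|\sum_i|x_i|^{p-2}\langle((\BB-\WW)\mx)_i,x_i\rangle\Big|\le\|(\BB-\WW)\mx\|_p.\qquad\Box$$

We apply this lemma to one band of frequencies at a time. Given $\omega\in(0,1]$, cover the circle $\RR/2\pi\mathbb Z$, with $0$ removed, by closed arcs $J$ with the following properties. Each $J$ has distance $\delta_J>0$ from $0$ and length at most $\omega\delta_J$. At most $C$ arcs have $\delta_J$ in any dyadic interval. There is a smooth partition of unity $\chi_J\ge0$, with $\chi_J$ supported in $J$ and $|\chi_J'|\le C/\delta_J$. Subdividing a dyadic partition gives such a cover. In this section the constants may depend on $\omega$. We have
$$\Gamma\le\sum_J\Gamma_J,\qquad\Gamma_J=\max_\me\sum_j\big\|\chi_J\,(\KK(e^{\ii\phi})\me)_j\big\|_\cA .$$

Take $\mathcal H=L^2(J;\CC^n)$. Multiplication by $\PP$ is then the invertible operator $\alpha(\BB-\WW)$, where $B_i$ multiplies by $I+(sA_i+\eps s^2I)/\alpha$. Since $A_i$ is real symmetric, the numerical range of $B_i$ lies in
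$$\mathcal K_J=\mathrm{conv}\{\mu(a,\phi):m\le a\le M,\ \phi\in J\}.$$
Let $R_J$ be the larger of $1/\delta_J$ and the norm of $\PP^{-1}$ on $\ell^p(\mathcal H)$.

\begin{lemma}\label{Lband}
Let A\ref{A1}--A\ref{A2} hold on at most $N$ nodes, and let $p>2$.
\begin{itemize}
\item[(i)] $\Gamma_J\le CN^{1/p}\delta_J^{5/2}R_J^{3/2}$.
\item[(ii)] There is $c_0>0$, independent of $p$ and $\omega$, such that $R_J\le C\sqrt p/\delta_J$ whenever $\delta_J\le c_0/\sqrt p$.
\end{itemize}
\end{lemma}

{\em Proof.} We drop the index $J$ from $\delta$, $\chi$ and $R$.

(i) Let $1/p+1/p'=1$. Since $\PP^T=\PP$, duality shows that $R$ also bounds $\PP^{-1}$ on $\ell^{p'}(\mathcal H)$. The constant function $\me$ has norm at most $\delta^{1/2}$ in this space. For $F=\chi s^2\PP^{-1}\me$, differentiation in $\phi$ gives
$$F'=(\chi s^2)'\PP^{-1}\me-\chi s^2\PP^{-1}\PP'\PP^{-1}\me .$$
Here $|s|\le2\delta$, and $\PP'=s'(2\eps s\II+\bA)$ is block diagonal and bounded. Using $R\ge1/\delta$, we get
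$$\|F\|_{p'}\le C\delta^{5/2}R,\qquad\|F'\|_{p'}\le C\delta^{5/2}R^2 .$$
Apply Lemma \ref{Lfourier}(i) to each block of $F$ with $T=\pi R\ge1$. Summing over the blocks and using $\|\cdot\|_1\le N^{1/p}\|\cdot\|_{p'}$ proves (i).

(ii) For small $c_0$, the function $\sin\phi$ has a constant sign $\varsigma$ on $J$, and $|\sin\phi|\ge\delta/2$. Consider the affine function
$$\mu\mapsto-\varsigma\im\mu-\sqrt p\,(1-\re\mu).$$
It is nonpositive on $\Omega_p$ by Lemma \ref{Lomega}(ii). By \eqref{reim}, on $\mathcal K_J$ it is at least $(m\delta/2-4\eps\sqrt p\,\delta^2)/\alpha$. This is at least $m\delta/(4\alpha)$ if $c_0\le m/(16\eps)$. The function has Lipschitz constant $\sqrt{1+p}$, so $\mathrm{dist}(\mathcal K_J,\Omega_p)\ge c\delta/\sqrt p$. Now apply Lemma \ref{Lrange}. $\Box$

\begin{prop}\label{Pupper}
Let A\ref{A1}--A\ref{A2} hold on at most $N$ nodes, where $N\ge16$.
\begin{itemize}
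\item[(i)] If $\theta<1/p<1/2$, then $\Gamma\le C_pN^{1/p}$.
\item[(ii)] If $2\alpha\eps<m(m+\alpha)$, then $\Gamma\le C(\log N)^{1/4}$.
\item[(iii)] If $2\alpha\eps<m(m+\alpha)$ and all $A_i$ are diagonal, then $\Gamma\le C\log\log N$.
\end{itemize}
\end{prop}

{\em Proof.} (i) Here $\mathcal C\cap\Omega_p=\emptyset$. The part of $\mathcal C$ with $|\phi|\ge c_0/\sqrt p$ is compact, so it has a distance $2\Delta>0$ from $\Omega_p$. For fixed $\phi$, the set $\{\mu(a,\phi):m\le a\le M\}$ is a segment, and its $\Delta$-neighborhood is convex. Choose $\omega$, depending on $p$, so small that $\mathcal K_J$ lies in this neighborhood whenever $\phi\in J$. Lemma \ref{Lrange} then gives $R_J\le C_p$ for $\delta_J>c_0/\sqrt p$. Together with Lemma \ref{Lband}(ii), this gives $R_J\le C_p/\delta_J$ for all arcs. Hence
$$\Gamma\le C_pN^{1/p}\sum_J\delta_J\le C_pN^{1/p}.$$

(ii) Take $\omega=1$ and $p=\log N$, so that $N^{1/p}$ is an absolute constant. By \eqref{mod},
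\begin{equation}\label{damp}
|\mu(a,\phi)|\ge1+c\delta_J^2\qquad(m\le a\le M,\ \phi\in J).
\end{equation}
Thus $\|\BB\mx\|_p\ge(1+c\delta_J^2)\|\mx\|_p$, while $\|\WW\mx\|_p\le\|\mx\|_p$. This gives $R_J\le C\delta_J^{-2}$ for all arcs. By Lemma \ref{Lband},
\begin{equation}\label{sum}
\Gamma\le C\sum_{\delta_J\le c_0/\sqrt p}p^{3/4}\delta_J+C\sum_{\delta_J>c_0/\sqrt p}\delta_J^{-1/2}\le Cp^{1/4}.
\end{equation}

(iii) Keep $\omega=1$ and $p=\log N$. As in the first sum in \eqref{sum}, the arcs with $\delta_J\le c_0/p$ contribute $O(1)$ in total. There are $O(\log p)$ other arcs, so it suffices to show $\Gamma_J\le C$ for each. The coordinates decouple and $n$ is fixed, so we may treat scalar Hessians $a_i$. Let $\me$ be supported at node $i_0$, and write $\delta=\delta_J$.

By \eqref{damp}, $\alpha\PP^{-1}=\sum_{k\ge0}(\BB^{-1}\WW)^k\BB^{-1}$ on $J$. Applied to $\me$, the $k$-th term is a sum over walks $i_0,\dots,i_k$. A walk contributes to node $i_k$ the function
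$$E(\phi)=\prod_{l=0}^k\mu(a_{i_l},\phi)^{-1}$$
with weight $w_{i_0i_1}\cdots w_{i_{k-1}i_k}$. For each $k$ these weights sum to one.

On $J$ we have $|E|\le e^{-ck\delta^2}$ and $\partial_\phi\mu/\mu=-\ii a/\alpha+O(\delta)$. Let $\tau$ be an integer nearest to $\sum_la_{i_l}/\alpha$. Then $E'/E=\ii\tau+O(1+k\delta)$. The function $F=\chi_Js^2e^{-\ii\tau\phi}E$ has the same $\cA$-norm as $\chi_Js^2E$, and
$$|F|\le C\delta^2e^{-ck\delta^2},\qquad|F'|\le C\delta(1+k\delta^2)e^{-ck\delta^2}.$$
Lemma \ref{Lfourier}(i) with $T=\pi/\delta$ gives $\|F\|_\cA\le C\delta^2(1+k\delta^2)e^{-ck\delta^2}$. The sum of these bounds over $k\ge0$ is at most $C$. $\Box$

We can now state the main result.

\begin{te}\label{main}
Fix $n\ge2$, $0<m<M$ and $\alpha,\eps>0$, and consider INDO with test \eqref{test} under A\ref{A1}--A\ref{A2}.
\begin{itemize}
\item[(a)] As $N\to\infty$, both $\eta^*(N)$ and $\eta^*_{\rm d}(N)$ are $N^{-\theta+o(1)}$, with $\theta$ given by \eqref{theta}. We have $\theta<1/2$, and $\theta>0$ exactly when $2\alpha\eps>m(m+\alpha)$.
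\item[(b)] For all large $N$, $\eta^*(N)\le C(\log N)^{-1/4}$ and $\eta^*_{\rm d}(N)\le C/\log\log N$.
\item[(c)] If $2\alpha\eps<m(m+\alpha)$, then for all large $N$ also $\eta^*(N)\ge c(\log N)^{-1/4}$ and $\eta^*_{\rm d}(N)\ge c/\log\log N$.
\end{itemize}
\end{te}

{\em Proof.} An $\eta$-run is also a run for every larger forcing term. So an unbounded $\eta$-run shows that the threshold is at most $\eta$, and (b) follows from Proposition \ref{Plog}. Part (c) follows from Lemma \ref{Lgain}(i) and Proposition \ref{Pupper}(ii)--(iii).

The properties of $\theta$ in (a) are in Proposition \ref{Ptheta}. Lemma \ref{Lgain}(i) and Proposition \ref{Pupper}(i) give $\eta^*(N)\ge c_pN^{-1/p}$ whenever $\theta<1/p<1/2$. The bound $\eta^*_{\rm d}(N)\le N^{-\theta+o(1)}$ follows from Proposition \ref{Ppower} if $\theta>0$ and from (b) if $\theta=0$. $\Box$

\section{Parameter choice: An example and further consequences}

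\subsection{The recommended tuning}

For $\alpha=\eps=M$, the two bounds of Proposition \ref{Ptheta} give
$$\theta=\tfrac12-\kappa^{-1/2}+O(\kappa^{-3/2})\qquad\text{as }\kappa\to\infty,$$
with an absolute constant in the last term.

The networks of Section III have a spectral gap bounded away from zero, but large degrees. A power law also occurs with degrees at most three. Take a complete binary tree of depth $D\ge2$ with the weights $w_{ij}=1/(1+\max\{\deg i,\deg j\})$ used in the experiments of \cite{INDO}. Every edge then has weight $1/4$. Let $\alpha=\eps=M$, $\kappa\ge100$ and $A_i=(M/100)I$.

The recurrence for vectors that are constant on levels has characteristic equation \eqref{char} with $b=2$ and $w=1/4$, that is, $2X+X^{-1}=3-4\lambda$. At $|z|=1$ and $\sigma=1/16$, formula \eqref{reim} gives
$$\re(3-4\lambda)=2.7590625,\qquad|\im(3-4\lambda)|<0.072 .$$
If $|X|\ge0.79$, then $2X+X^{-1}$ lies outside the ellipse with semi-axes $2.845$ and $0.314$. But
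$$(2.76/2.845)^2+(0.072/0.314)^2<0.994 .$$
So both roots have modulus less than $0.79<2^{-1/3}$, and this persists when $z$ is moved slightly inside the unit disc. The proof of Proposition \ref{Ppower} now yields an exponentially divergent $\eta$-run with
$$\eta\le CN^{-1/3}$$
on every large tree of this family. In this run all nodes other than the leaves solve their Newton equations exactly.

\subsection{The Euclidean test, general costs and speed}

The dependence on $N$ is caused by the choice of norm alone. Let $\mathcal V_k=\eps\|\tx^k\|_2^2+\alpha^{-1}(\tq^k)^T\LL^+\tq^k$, which is the Lyapunov function of \cite{INDO,ESOM} up to scaling. Multiplying the first equation of \eqref{rec} by $2\tx^{k+1}$ gives
$$\mathcal V_{k+1}-\mathcal V_k\le-2m\|\tx^{k+1}\|_2^2-\eps\|\md^k\|_2^2+2\|\mr^k\|_2\|\tx^{k+1}\|_2 .$$
For $\eta<1$ the Euclidean test implies $\|\mr^k\|_2\le\eta\bar M\|\md^k\|_2/(1-\eta)$. Hence, under A\ref{A1}--A\ref{A2}, it gives $\sum_k\|\tx^k\|_2^2<\infty$ on every network as soon as $\eta\bar M/(1-\eta)<\sqrt{2m\eps}$.

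Next, let $\eps>4M(m+M)/m$, as the theorem of \cite{INDO} requires, and let $\alpha\ge m$. Then $\zeta<1/(4\kappa(\kappa+1))$, and Proposition \ref{Ptheta} gives
$$\theta\ge\frac12-\frac{2\sqrt\zeta}{1-\zeta^2}\ge\frac12-\frac1\kappa .$$
For the general costs of \cite{INDO}, the condition $\eta\le\bar\eta N^{-1/2}$ is sufficient for \eqref{test}. By Proposition \ref{Ppower}, the exponent $1/2$ cannot be replaced by any number below $1/2-1/\kappa$. This remains so if the constant may depend on a lower bound for the spectral gap.

Finally, the logarithmic regime is slow unless $\eps$ is small. Suppose $2\alpha\eps<m(m+\alpha)$, $\eps\ge M$ and $\kappa\ge3$. Then $\alpha<m^2/\eps$, so the equation $\eps s^2+Ms+\alpha\lambda_2=0$ has a root in $[-2\alpha\lambda_2/M,0)$. For $A_i=MI$, even the exact iteration then has a mode with convergence factor $1/(1-s)\ge1-2\lambda_2/\kappa^2$.

\section{Conclusions}

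Under the maximum-norm test, INDO has no positive forcing term that is safe for all network sizes, even for quadratic costs in dimension two. For quadratic costs, the sign of $2\alpha\eps-m(m+\alpha)$ decides whether the threshold decays as a power of $N$ or as $(\log N)^{-1/4}$. In the second case diagonal Hessians improve it to $1/\log\log N$. For the recommended tuning and large $\kappa$, the exponent is close to the value $1/2$ given by norm equivalence. A guarantee that is uniform in $N$ must therefore use another test, or properties of the inner solver beyond \eqref{test}. We have not determined the exact order when $2\alpha\eps=m(m+\alpha)$, nor whether nonquadratic costs lower the thresholds further.

\section*{Appendix}

{\bf Proof of Lemma \ref{Lomega}.} Substitute $b=e^{2u}$ and $\rho=e^{-u+\xi+\ii\psi}$. The points of $\Omega_p$ become
$$\mu=\frac{\cosh(\xi+\ii\psi)}{\cosh u},\qquad u\ge0,\quad0\le\xi\le\beta u,\quad\psi\in\RR .$$
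So $\Omega_p$ is the union of the filled ellipses $\mathcal E_u$, $u\ge0$, centered at $0$ with semi-axes $\cosh\beta u/\cosh u$ and $\sinh\beta u/\cosh u$. Here $\mathcal E_0=[-1,1]$.

(i) The ellipses lie in the closed unit disc, vary continuously, and shrink to $0$ as $u\to\infty$. Their union is therefore compact. As $p\to\infty$ the smaller semi-axis tends to $\tanh u$, so the sets $\Omega_p$ cover the open disc.

For convexity, define $h$ by $h(\sinh^2u)=\sinh^2\beta u$. Its derivative is $\beta\sinh2\beta u/\sinh2u$, which decreases in $u$ because $x\coth x$ increases. Thus $h$ is concave, and so is its perspective $H(t)=t\,h((1-t)/t)$ on $(0,1]$. With $t=\cosh^{-2}u$, the squared semi-axes of $\mathcal E_u$ are $H(t)+t$ and $H(t)$. A point $v\in\RR^2$ lies in $\mathcal E_u$ exactly when
$$vv^T\preceq\mathrm{diag}\big(H(t)+t,\,H(t)\big).$$
In the semidefinite order, the left side is convex in $v$ and the right side is concave in $t$. So the pairs $(v,t)$ satisfying this inequality form a convex set, and $\Omega_p$ is its projection.

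(ii) We have $\sinh\xi\le\sinh\beta u\le\beta\sinh u$. By the Cauchy--Schwarz inequality,
$$(|\im\mu|+\tau_p\re\mu)\cosh u\le\sqrt{\sinh^2\xi+\tau_p^2\cosh^2\xi}=\tau_p\sqrt{1+\beta^{-2}\sinh^2\xi}\le\tau_p\cosh u .$$

(iii) Let $\mu=x+\ii y$. If $y=0$, then $\mu\in\mathcal E_0$. Otherwise take $u^2=|y|/\beta$, so that $2u^2\le1-x^2$. Then
$$\frac{x^2}{\cosh^2\beta u}+\frac{y^2}{\sinh^2\beta u}\le x^2+u^2\le1-u^2\le\frac1{\cosh^2u},$$
which means $\mu\in\mathcal E_u$. $\Box$

\medskip
{\bf Proof of Lemma \ref{Ltree}.} Put $E_j=(\eps s^2I+sA^{(j)})/\nu$ and $Y_{D+1}=0$. The equations defining $(\PP^0)^{-1}\me$ read
\begin{equation}\label{levels}
(2I+E_0)Y_0=e+Y_1,\qquad(3I+E_j)Y_j=2Y_{j-1}+Y_{j+1}\quad(1\le j\le D).
\end{equation}
Apply \eqref{mod} with $2\nu$ and $3\nu$ in place of $\nu$. Since $6\nu\eps\le m^2$ and $E_j$ is normal, we get $|(lI+E_j)v|\ge l|v|$ for $l=2,3$ and all $v$. Hence \eqref{levels} gives
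$$2|Y_0|-|Y_1|\le1,\qquad2|Y_j|-|Y_{j+1}|\le2|Y_{j-1}|-|Y_j| .$$
So $2|Y_j|\le1+|Y_{j+1}|$ for all $j$, and backward induction from $Y_{D+1}=0$ gives $|Y_j|\le1$.

Let $F_{-1}=e$ and $F_j=2Y_j-Y_{j+1}$ for $0\le j\le D$. Then $|F_j|\le3$, and
$$F_j-F_{j-1}=-E_jY_j=O(\phi),\qquad Y_j=\sum_{l=j}^D2^{j-l-1}F_l .$$
For $0\le j\le D/2$ and $\phi\ge2^{-D/2}$ it follows that
\begin{equation}\label{YF}
|Y_j-F_{j-1}|\le C\phi\sum_{l\ge j}(l-j+1)2^{j-l-1}+3\cdot2^{j-D-1}\le C\phi .
\end{equation}
Since $E_j=-\ii\phi A^{(j)}/\nu+O(\phi^2)$, for these $j$ we obtain
$$F_j=(I+\ii\phi A^{(j)}/\nu)F_{j-1}+O(\phi^2)=e^{\ii\phi A^{(j)}/\nu}F_{j-1}+O(\phi^2).$$
The exponentials are unitary, so the errors add up to $|F_{j-1}-U_je|\le Cj\phi^2$. Combining this with \eqref{YF} proves the lemma. $\Box$

\medskip
{\bf Spectral gaps of the networks in Section III.} It suffices to consider $L=I-W$ on $\RR^N$. By the Courant--Fischer theorem, a lower bound on the Rayleigh quotient over a subspace of codimension one is a lower bound on $\lambda_2$.

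In the layered network, a vector that is supported on one layer and sums to zero is an eigenvector with eigenvalue at least $wb^j/n_j\ge w/2$. The orthogonal complement of these vectors consists of the vectors that are constant on layers. For such a vector with $u_D=0$, put $v_j=b^{j/2}u_j$. The triangle inequality gives
$$u^TLu=w\sum_{j<D}(\sqrt b\,v_j-v_{j+1})^2\ge w(\sqrt b-1)^2\sum_jv_j^2\ge\tfrac12w(\sqrt b-1)^2\|u\|_2^2 .$$
Thus $\lambda_2\ge\frac12w\min\{1,(\sqrt b-1)^2\}$, independently of $D$.

In the network of paired trees, let $u$ sum to zero over the leaves. Then
$$u^TLu=w\sum_{\text{tree edges}}(u_i-u_j)^2+2w\sum_{\text{leaves}}u_i^2 .$$
For a parent $i$ and its child $j$ we have $(u_i-u_j)^2\ge(1-2^{-1/2})u_i^2-(\sqrt2-1)u_j^2$. After summation, every $u_i^2$ has a coefficient of at least $(3-2\sqrt2)w$. Thus $\lambda_2\ge(3-2\sqrt2)w$. $\Box$

\begin{thebibliography}{99}

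\bibitem{BK} Besselink, B., Knorn, S., Scalable input-to-state stability for performance analysis of large-scale networks, IEEE Control Systems Letters, 2(3), (2018), pp. 507--512.

\bibitem{Brenner} Brenner, P., The Cauchy problem for symmetric hyperbolic systems in $L_p$, Mathematica Scandinavica, 19, (1966), pp. 27--37.

\bibitem{BTW} Brenner, P., Thom\'ee, V., Wahlbin, L. B., Besov Spaces and Applications to Difference Methods for Initial Value Problems, Lecture Notes in Mathematics 434, Springer, 1975.

\bibitem{DO} Dahleh, M. A., Ohta, Y., A necessary and sufficient condition for robust BIBO stability, Systems \& Control Letters, 11(4), (1988), pp. 271--275.

\bibitem{DES} Dembo, R. S., Eisenstat, S. C., Steihaug, T., Inexact Newton methods, SIAM Journal on Numerical Analysis, 19(2), (1982), pp. 400--408.

\bibitem{FP} Fig\`a-Talamanca, A., Picardello, M. A., Harmonic Analysis on Free Groups, Marcel Dekker, 1983.

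\bibitem{Haase} Haase, M., Form inequalities for symmetric contraction semigroups, arXiv:1503.02895, (2015).

\bibitem{HKV} Haase, M., Kunstmann, P. C., Vogt, H., On the numerical range of generators of symmetric $L_\infty$-contractive semigroups, arXiv:1603.08862, (2016).

\bibitem{INDO} Jakoveti\'c, D., Kreji\'c, N., Krklec Jerinki\'c, N., A Hessian inversion-free exact second order method for distributed consensus optimization, arXiv:2204.02690, (2022).

\bibitem{DINAS} Jakoveti\'c, D., Kreji\'c, N., Malaspina, G., Distributed inexact Newton method with adaptive step sizes, arXiv:2305.13985, (2023).

\bibitem{LP} Liskevich, V. A., Perelmuter, M. A., Analyticity of submarkovian semigroups, Proceedings of the American Mathematical Society, 123(4), (1995), pp. 1097--1104.

\bibitem{ESOM} Mokhtari, A., Shi, W., Ling, Q., Ribeiro, A., A decentralized second-order method with exact linear convergence rate for consensus optimization, IEEE Transactions on Signal and Information Processing over Networks, 2(4), (2016), pp. 507--522.

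\bibitem{DQM} Mokhtari, A., Shi, W., Ling, Q., Ribeiro, A., DQM: Decentralized quadratically approximated alternating direction method of multipliers, IEEE Transactions on Signal Processing, 64(19), (2016), pp. 5158--5173.

\bibitem{extra} Shi, W., Ling, Q., Wu, G., Yin, W., EXTRA: An exact first-order algorithm for decentralized consensus optimization, SIAM Journal on Optimization, 25(2), (2015), pp. 944--966.

\bibitem{Stein} Stein, E. M., Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals, Princeton University Press, 1993.

\bibitem{SH} Swaroop, D., Hedrick, J. K., String stability of interconnected systems, IEEE Transactions on Automatic Control, 41(3), (1996), pp. 349--357.

\bibitem{TBS} Tegling, E., Bamieh, B., Sandberg, H., Scale fragilities in localized consensus dynamics, arXiv:2203.11708, (2022).

\bibitem{Zhang} Zhang, J., Ling, Q., So, A. M.-C., A Newton tracking algorithm with exact linear convergence rate for decentralized consensus optimization, arXiv:2008.10157, (2020).

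\bibitem{Zhu} Zhu, J., Wang, H., Liang, L., Yang, L., D-ripALM: A tuning-friendly decentralized relative-type inexact proximal augmented Lagrangian method, arXiv:2602.06398, (2026).

\end{thebibliography}
\end{document}
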